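# The Round Complexity of Transfer $Q$-Learning for Finite-Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer $Q$-learning alternates between source and target data at every stage of backward induction. When the two samples cannot be pooled, a horizon of $T$ stages therefore costs $2T-1$ messages, whereas transfer regression costs one. We show that this interaction is intrinsic, and we determine the minimax rate of sparse linear transfer $Q$-learning for every number of messages. With fewer than $T$ messages, even an arbitrarily large source sample gives no improvement over single-task $Q$-learning. From the $T$-th message on, each message multiplies the excess squared error by $s\log p/n_0$, where $s$ is the sparsity, $p$ the dimension and $n_0$ the target sample size. The excess vanishes at message $2T-1$. The upper bounds use messages no longer, in order, than a sparse coefficient vector. The lower bounds cover arbitrary protocols that reveal up to $p^{1-\eta}/s^2$ bits, and they hold even when the rewards differ in one coefficient per stage. Matching results hold for the value of the learned policy.

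## 1. Introduction

In high-dimensional regression, transfer needs very little coordination. The source reports a fitted model, and the target corrects it with its own data [5, 18]. Chen, Li and Jordan [11] carried this method to finite-horizon reinforcement learning (RL) through *re-targeting*. At each stage the source responses are rebuilt from the target's estimated value function for the next stage. The source regression is then refitted, and the target corrects it. Later methods for neural approximation, online learning and joint estimation also bring the two samples together inside every Bellman update [10, 12, 19].

This dependence matters when the samples belong to two hospitals that cannot exchange patient records. Re-targeting then becomes a conversation of $2T-1$ messages, each of which must wait for the previous one. The authors of [11] argue that such *cross-stage transfer* is what separates RL from supervised learning. Their evidence is the bias of one naive estimator, and their rate is the same as in regression. This leaves a basic question open: is the alternation a feature of one algorithm, or of the statistical problem?

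We answer the question exactly. Suppose that the target has $n_0$ trajectories and an $s$-sparse optimal $Q$-function in dimension $p$. Suppose that the source has $n_1$ trajectories, and that the reward difference has effective sparsity $s_*\le s$. Under the conditions of Section 4, the minimax squared error with $m$ messages is of order

$$
\underbrace{\frac{s\log p}{n_1}+\frac{s_*\log p}{n_0}}_{\text{pooled data}}
\;+\;
\begin{cases}
s\log p/n_0, & m\le T-1,\\
(s\log p/n_0)^{m-T+2}, & T\le m\le 2T-2,\\
0, & m\ge 2T-1.
\end{cases}
$$

Our contribution has three parts. First, we prove that fewer than $T$ messages are useless in the worst case, however the source summarizes its data. This rules out pretraining followed by fine-tuning, and also any number of refinements that does not grow with the horizon. Second, we give a protocol that attains the rate for every $m$. It needs only $T$ messages when $n_0\gtrsim s^2\log p$. For scarce target data, on the other hand, not one of the $2T-1$ messages of re-targeting can be saved. Third, we prove a communication lower bound for following a chain of pointers when the two parties' inputs are correlated all along the chain. Such correlation cannot be avoided here, because both sites observe data about the same $Q$-function.

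To our knowledge, no lower bound on the number of rounds was known for transfer RL. Bounds for distributed estimation such as [6] count bits and allow unlimited interaction. The multi-round bounds of [1] for convex learning and of [21] for federated $Q$-learning restrict the form of the algorithm. In [22], rounds are forced by the distance between machines in a network. Here there are only two sites, the messages are arbitrary, and the target has well-conditioned data at every stage.

Several of our tools are inherited. The protocol uses debiasing [15], its distributed version [17], and the idea of refining a pilot estimate over rounds [16]. The lower bound builds on pointer chasing [20, 23] and the cut-and-paste property of protocols [3]. Its closest precedent is [2], where correlated strings are placed at the end of a pointer chain. The hard instances adapt constructions from sparse detection [14] and from inference with an unknown design covariance [8].

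**Organization.** Section 2 sets up the model and the protocols. Section 3 explains the role of each message and gives the algorithm. Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A.

## 2. Formulation of Transfer between Two Sites

### 2.1 Target and Source MDPs

The target ($k=0$) and the source ($k=1$) are MDPs with horizon $T$ and $M\ge2$ actions. They have the same stage-dependent state spaces and transition kernels. Their initial distributions, logging policies and rewards may differ. Any discount factor is absorbed into the rewards.

Site $k$ holds $n_k$ independent trajectories $(S_t^{(k)},A_t^{(k)},R_t^{(k)})_{t\le T}$, and the two samples are independent. Its mean reward function is $r_t^{(k)}$. We write $Q_t^*$ and $V_t^*=\max_aQ_t^*(\cdot,a)$ for the optimal value functions of the target, with $V_{T+1}^*=0$. The suboptimality of a policy $\pi$ on the target is
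$$
\mathrm{Sub}(\pi)=\mathbb E\big[V_1^*(S_1^{(0)})-V_1^\pi(S_1^{(0)})\big].
$$

### 2.2 Similarity Characterization on Reward Functions

Let $w$ be a known map from state–action pairs to $\mathbb R^p$. Following [11], we assume that for every $t$,
$$
Q_t^*=w^\top\theta_t,\qquad r_t^{(0)}-r_t^{(1)}=w^\top\delta_t,\qquad
\|\theta_t\|_0\le s,\quad \|\delta_t\|_1\le h,\quad\|\delta_t\|_0\le s_\delta .
\tag{1}
$$
Taking $s_\delta=p$ gives the $\ell_1$ model analyzed in [11]. We place no condition on the source's own optimal $Q$-function. The Bellman equation yields the identity behind re-targeting:
$$
\mathbb E\big[R_t^{(k)}+V_{t+1}^*(S_{t+1}^{(k)})\,\big|\,S_t^{(k)},A_t^{(k)}\big]
=w(S_t^{(k)},A_t^{(k)})^\top(\theta_t-k\delta_t),\qquad k=0,1.
\tag{2}
$$

### 2.3 Protocols

In an **$(m,B)$-protocol** the sites take turns sending at most $m$ messages. A message may be any function of the sender's sample, the earlier messages, private randomness and a shared random seed. For every value of the seed and every joint law of the two samples, the mutual information between the samples and the transcript must be at most $B$ nats. In particular, a transcript of $B$ bits qualifies.

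At the end, the target uses the transcript and its whole sample to output estimates $\hat\theta_t$ and a policy $\hat\pi$. A last message from the target would be useless, so we take the last message to come from the source.

## 3. Transfer $Q$-Learning with a Limited Number of Messages

Throughout, put
$$
\ell=\log p,\qquad
\rho=\sqrt{\frac{s\ell}{n_0}},\qquad
s_*=\Big\lfloor\min\Big\{s,\ s_\delta,\ h\sqrt{n_0/\ell}\Big\}\Big\rfloor,\qquad
\varepsilon=\sqrt{\frac{s\ell}{n_1}+\frac{s_*\ell}{n_0}} .
$$
Here $\rho$ is the single-task error and $\varepsilon$ is the error with pooled data.

### 3.1 What one message can accomplish

We begin with the intuition. Neither site can prepare stage $t$ before it has an accurate estimate of $\theta_{t+1}$. The source does not know which coordinates the target will correct, and it cannot send an answer for every possibility. The target knows $\theta_{t+1}$ only to within $\rho$. The maximum over actions can turn a diffuse error of that size into an error of the same order in a single coordinate at stage $t$. Each stage therefore needs a message of its own.

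The direction of the message also matters. If the source speaks, the target subtracts the source's fit from its data and finishes the stage. If the target speaks, it must summarize its data without seeing that fit. Debiasing achieves this up to a remainder equal to $\rho$ times the error of its pilot estimate.

### 3.2 The protocol

Let $\|v\|_{(j)}$ be the Euclidean norm of the $j$ entries of $v$ that are largest in absolute value. Each site splits its trajectories into $2T^2$ equal folds and uses two operations.

**Local statistic.** The call $\mathrm{Loc}_t^{(k)}(\vartheta)$ takes an unused fold of site $k$, of size $n'$. Let $W$ be its stage-$t$ design matrix and $\hat\Sigma=W^\top W/n'$. Form the pseudo-responses
$$
y_i=R_{t,i}+\max_aw(S_{t+1,i},a)^\top\vartheta ,
$$
omitting the second term when $t=T$. Using only $W$, choose a matrix $\Theta$ such that
$$
|u^\top(\Theta\hat\Sigma-I)v|\le C_1\rho,\qquad u^\top\Theta\hat\Sigma\Theta^\top u\le C_1
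\tag{3}
$$
for all $4s$-sparse unit vectors $u,v$. Here $C_1$ is a large constant, and $\Theta=I$ if no such matrix exists. The call returns $(\zeta,G)=(\Theta W^\top y/n',\ \Theta\hat\Sigma)$.

**Sparse correction.** For an offset $o\in\mathbb R^p$, let
$$
\mathrm{Fit}_j\big((\zeta,G),o\big)=o+\operatorname*{argmin}_{\|d\|_0\le j}\|\zeta-G(o+d)\|_{(2j)} .
$$

> **Algorithm 1: Transfer $Q$-learning with $m$ messages**
>
> Replace $m$ by $\min\{m,2T-1\}$ and set $\hat\theta_{T+1}=0$.
>
> **Start.** For $t=T,\dots,1$, the target sets $\hat\theta_t=\mathrm{Fit}_s(\mathrm{Loc}_t^{(0)}(\hat\theta_{t+1}),0)$. If $m=0$ or $s_*=s$, go to the output.
>
> The sites then alternate, ending with the source. Each message includes the sender's current $\hat\theta_1,\dots,\hat\theta_T$. All stages are updated simultaneously from these values.
>
> **When the source speaks,** it sends $\hat b_t=\mathrm{Fit}_{2s}(\mathrm{Loc}_t^{(1)}(\hat\theta_{t+1}),0)$. The target's new estimate is $\mathrm{Fit}_{s_*}(\mathrm{Loc}_t^{(0)}(\hat\theta_{t+1}),\hat b_t)$. If this is the first message, only $\hat b_T$ is sent and only stage $T$ is updated.
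>
> **When the target speaks,** it computes $(\zeta,G)=\mathrm{Loc}_t^{(0)}(\hat\theta_{t+1})$. It sends $\check\theta_t$, which keeps the $s$ entries of $\hat\theta_t+\zeta-G\hat\theta_t$ that are largest in absolute value. The source computes $\hat b_t$ as above, and its new estimate is $\mathrm{Fit}_{s_*}((\check\theta_t,I),\hat b_t)$.
>
> **Output.** The target's final estimates and their greedy policy.

Transmitted coordinates are clipped to $[-L-1,L+1]$, with $L$ as in Assumption 4.1, and rounded to multiples of $1/n_1$.

## 4. Theoretical Results

Write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and fix $L$ larger than a suitable absolute constant.

**Assumption 4.1 (Design and noise).** The following hold at both sites and at every stage.

1. Under every policy, $\|w(S_t,a)^\top v\|_{\psi_2}\le L\|v\|_2$ for all $a$ and $v$.
2. Under the logging policy, $\Sigma_t^{(k)}=\mathbb E[w(S_t,A_t)w(S_t,A_t)^\top]\succeq L^{-2}I$.
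3. Given $(S_t,A_t)$, the response in (2) minus its mean has sub-Gaussian norm at most $L$. Also $\|\theta_t\|_\infty\le L$.

Let $\Omega$ be the class of problems satisfying (1) and Assumption 4.1. As in [11], the horizon is fixed. Constants, including those hidden in $\lesssim$, depend only on $T$, $M$, $L$ and the number $\eta$ below. For a small constant $c_0$, we assume
$$
s\ge3,\qquad s_\delta\ge1,\qquad n_0\le n_1,\qquad \rho\le c_0,\qquad \rho\le h\le1 .
\tag{4}
$$
The condition $h\ge\rho$ says that the source cannot simply be substituted for the target. Define
$$
\Delta_m=
\begin{cases}
\rho,& m\le T-1,\\
\rho^{\,m-T+2},& T\le m\le 2T-2,\\
0,& m\ge 2T-1.
\end{cases}
$$

### 4.1 Convergence rate

**Theorem 4.2 (Convergence rate of Algorithm 1).** Under (4), Algorithm 1 sends at most $m$ messages and $Cs\log(pn_1)$ bits in total. For every problem in $\Omega$, with probability at least $1-C/p$,
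$$
\max_t\|\hat\theta_t-\theta_t\|_2+\mathrm{Sub}(\hat\pi)\le C(\varepsilon+\Delta_m).
$$

For $m=2T-1$ this recovers the rate of [11, Theorem 4.1] for one source, without requiring similar covariance matrices.

### 4.2 Minimax lower bound

**Theorem 4.3 (Lower bound for all protocols).** Fix $\eta\in(0,1)$. Assume (4), let $p$ be sufficiently large, and let $1\le B\le p^{1-\eta}/s^2$. Then every $(m,B)$-protocol satisfies
$$
\sup_\Omega\,\mathbb P\big\{\|\hat\theta_1-\theta_1\|_2\ge c(\varepsilon+\Delta_m)\big\}\ge\tfrac12,
\qquad
\sup_\Omega\,\mathbb P\big\{\mathrm{Sub}(\hat\pi)\ge c(\varepsilon+\Delta_m)\big\}\ge\tfrac12 .
$$
The term $\varepsilon$ is necessary without any restriction on communication. The term $\Delta_m$ is necessary even when $s_\delta=1$, for every $n_1$.

Hence the minimax rate is $\varepsilon+\Delta_m$ throughout the range
$$
Cs\log(pn_1)\le B\le p^{1-\eta}/s^2 .
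\tag{5}
$$
Within this range, longer messages cannot make up for a missing one. For $T=1$ the theorems say that a single message suffices, as is known for regression.

**Corollary 4.4 (Exact round complexity).** Fix $\beta>0$. Let $s_\delta=h=1$, $n_0\asymp s^{1+\beta}\log p$, $n_1=sn_0$ and $s\to\infty$, and assume (5). The smallest number of messages that attains the pooled rate is
$$
T-1+\min\{T,\lceil1/\beta\rceil\}.
$$

The answer is $T$ for $\beta\ge1$. When $T\ge2$ and $\beta<1/(T-1)$, it is $2T-1$, so the schedule of re-targeting is exactly optimal.

**Remark 4.5 (Privacy).** If the transcript is $\varrho$-zero-concentrated differentially private with respect to one trajectory, then its mutual information with the samples is at most $\varrho(n_0+n_1)^2$ [7]. Theorem 4.3 therefore applies to private messages of any length whenever $\varrho(n_0+n_1)^2\le p^{1-\eta}/s^2$ and $s^2\le p^{1-\eta}$.

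**Remark 4.6 (The budget).** Some bound on $B$ is needed. The target could send its $O(n_0p)$ feature values and rewards, and the source could return the pooled estimate. When $n_0=p^{o(1)}$, this is only $p^{1+o(1)}$ numbers.

**Remark 4.7 (Scope).** In the hard instances, the two populations differ in a state variable that is not among the features. The source's own $Q$-function is not assumed linear on the target's population. For $m<T$, the instances satisfy the covariance-similarity condition of [11] with constant $1/5$. For larger $m$ they need not. The upper bound uses the common kernel only through (2), so it also covers transition shifts for which (2) holds.

## 5. Conclusions

Cross-stage transfer has an exact information-theoretic cost. In the worst case, nothing is gained until the sites have exchanged one message per stage. The full gain can require every exchange made by re-targeting. In this sense transfer in RL differs from transfer in regression, although their rates with pooled data agree.

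Three limitations remain. The constants may grow exponentially with $T$. Algorithm 1 searches over sparse supports, and we do not claim that it runs in polynomial time. Finally, our lower bound does not cover overlapping populations, or sources whose own $Q$-function is sparse on all states. Fewer messages may suffice in those cases.

## Appendix A. Proofs

### A.1 Proof of Theorem 4.2

By (4), $s_*\ge1$ and $\varepsilon\le\sqrt2\rho$. Set $\theta_{T+1}=0$.

The source is used only when $s_*<s$. In that case, let $\bar\delta_t$ keep the $s_*$ largest entries of $\delta_t$ in absolute value, and put $b_t=\theta_t-\bar\delta_t$. Then $b_t$ is $2s$-sparse and
$$
\|\delta_t-\bar\delta_t\|_2^2\le2\varepsilon^2 .
\tag{6}
$$
Indeed, the left side vanishes if $s_*=s_\delta$. Otherwise $s_*=\lfloor h\sqrt{n_0/\ell}\rfloor$, and every discarded entry is at most $h/(s_*+1)\le\sqrt{\ell/n_0}$ in absolute value. The left side is then at most $h\sqrt{\ell/n_0}\le2s_*\ell/n_0$.

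**Lemma A.1.** Let $(\zeta,G)=\mathrm{Loc}_t^{(k)}(\vartheta)$, with $\vartheta$ independent of the fold. Let $\beta=\theta_t$ if $k=0$ and $\beta=b_t$ if $k=1$. With probability at least $1-C/p$, for all $4s$-sparse $d$ and all $1\le j\le4s$,
$$
\|(G-I)d\|_{(4s)}\le C_1\rho\|d\|_2,\qquad
\|\zeta-G\beta\|_{(j)}\lesssim\sqrt{j\ell/n_k}+\|\vartheta-\theta_{t+1}\|_2+\varepsilon .
$$

*Proof.* Write $\Sigma=\Sigma_t^{(k)}$. For fixed unit vectors $u,v$, the variables $(u^\top\Sigma^{-1}w)(w^\top v)$ and $(u^\top\Sigma^{-1}w)^2$ have bounded sub-exponential norms. Their means are $u^\top v$ and at most $L^2$. Apply Bernstein's inequality, with a union bound over supports of size $4s$ and over $1/4$-nets of the corresponding spheres. Since $n'\ge s\ell$, the matrix $\Sigma^{-1}$ satisfies (3) with probability at least $1-1/p$. On this event the chosen $\Theta$ satisfies (3) as well, which gives the first claim.

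By (2), $y=W\beta+\xi+e$. Here the $\xi_i$ are independent, centered and sub-Gaussian given the state–action pairs, and
$$
|e_i|\le\max_a|w(S_{t+1,i},a)^\top(\vartheta-\theta_{t+1})|+k\,|w_i^\top(\delta_t-\bar\delta_t)| .
$$
Thus $\zeta-G\beta=\Theta W^\top(\xi+e)/n'$. By (3), each coordinate of $\Theta W^\top\xi/n'$ is conditionally sub-Gaussian with norm $O(1/\sqrt{n'})$. So all coordinates are $O(\sqrt{\ell/n_k})$ with probability at least $1-1/p$.

For a $4s$-sparse unit vector $u$, Cauchy–Schwarz and (3) give $|u^\top\Theta W^\top e|/n'\le\sqrt{C_1/n'}\,\|e\|_2$. Given $\vartheta$, the $e_i$ are independent. By Assumption 4.1 and (6), their sub-Gaussian norms are $O(\|\vartheta-\theta_{t+1}\|_2+\varepsilon)$. Hence $\|e\|_2/\sqrt{n'}$ has the same order with probability at least $1-e^{-n'}$. ∎

**Lemma A.2.** Suppose that $\|(G-I)d\|_{(4s)}\le\|d\|_2/2$ for all $4s$-sparse $d$. Let $j\le2s$ and $\beta=o+d^*+g$, where $d^*$ is $j$-sparse and $g$ is $4s$-sparse. Then
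$$
\|\mathrm{Fit}_j((\zeta,G),o)-\beta\|_2\le4\|\zeta-G\beta\|_{(2j)}+7\|g\|_2 .
$$

*Proof.* Let $\hat d$ be the minimizer. Since $\hat d-d^*$ is $2j$-sparse,
$$
\|\hat d-d^*\|_2\le2\|G(\hat d-d^*)\|_{(2j)}\le4\|\zeta-G(o+d^*)\|_{(2j)}\le4\|\zeta-G\beta\|_{(2j)}+6\|g\|_2 .
$$
Adding $\|g\|_2$ gives the claim. ∎

*Proof of Theorem 4.2.* The protocol transmits $O(T^2)$ vectors, each $3s$-sparse, which gives the bit count. Clipping does not increase any coordinatewise error, and rounding adds $O(\varepsilon)$ in Euclidean norm. Take $c_0\le1/(2C_1)$, and work on the event that Lemma A.1 holds for every call.

Let $E_t^j$ be the error at stage $t$ of the current estimate after $j$ messages, with $E_{T+1}^j=0$. The two lemmas give $E_t^0\lesssim\rho+E_{t+1}^0$, so $E_t^0\lesssim\rho$. This settles the cases $m=0$ and $s_*=s$.

At message $j$, the lemmas give $\|\hat b_t-b_t\|_2\lesssim\varepsilon+E_{t+1}^{j-1}$. We apply Lemma A.2 with the decomposition $\theta_t=\hat b_t+\bar\delta_t+(b_t-\hat b_t)$. If the source speaks, every updated stage satisfies
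$$
E_t^j\lesssim\varepsilon+E_{t+1}^{j-1}.
\tag{7}
$$
If the target speaks, put $\tilde\theta_t=\hat\theta_t+\zeta-G\hat\theta_t$. Then
$$
\tilde\theta_t-\theta_t=(\zeta-G\theta_t)+(G-I)(\theta_t-\hat\theta_t),
$$
and $\theta_t-\hat\theta_t$ is $4s$-sparse. The vector $\check\theta_t$ is a best $s$-sparse approximation of $\tilde\theta_t$ in the norm $\|\cdot\|_{(2s_*)}$. Hence
$$
\|\check\theta_t-\theta_t\|_{(2s_*)}\le2\|\tilde\theta_t-\theta_t\|_{(2s_*)}\lesssim\varepsilon+E_{t+1}^{j-1}+\rho E_t^{j-1}.
$$
Lemma A.2 with $G=I$ now gives
$$
E_t^j\lesssim\varepsilon+E_{t+1}^{j-1}+\rho E_t^{j-1}.
\tag{8}
$$

We claim that
$$
E_t^j\lesssim\varepsilon+\rho^{\,1+(j-T+t)_+}.
$$
This holds for $j=0$. It also holds after a first message from the source, when $E_T^1\lesssim\varepsilon$ and the other errors are $O(\rho)$. Both (7) and (8) preserve it. Taking $j=m$ proves the estimation bound for $m\le2T-2$.

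For $m=2T-1$, the source sends the odd-numbered messages. By (7), (8) and induction on $i$, all stages $t>T-i$ have error $O(\varepsilon)$ after message $2i-1$. Taking $i=T$ proves the bound in this case.

Finally, telescoping the Bellman equation along the greedy policy gives
$$
\mathrm{Sub}(\hat\pi)=\sum_t\mathbb E^{\hat\pi}\big[V_t^*(S_t)-Q_t^*(S_t,A_t)\big]
\le2\sum_t\mathbb E^{\hat\pi}\max_a|w(S_t,a)^\top(\hat\theta_t-\theta_t)|.
\tag{9}
$$
By Assumption 4.1, this is $O(\max_t\|\hat\theta_t-\theta_t\|_2)$. ∎

### A.2 Pointer chasing with correlated marks

Consider tables $F_1,\dots,F_{m+2}$, held alternately by the two sites. The target holds $F_{m+2}$. Table $l$ has entries
$$
F_l(j)=(f_l(j),\omega_l(j)),\qquad j\in[K],
$$
where $f_l$ is a permutation of $[K]$ and $\omega_l(j)$ is a *mark*. Under the *null law*, the permutations are uniform, the marks of table $l$ have law $\mu_l$, and all these variables are independent. Define the path by
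$$
J_0=1,\qquad F_l^*=(J_l,\omega_l^*)=F_l(J_{l-1}).
$$

The *planted law* has density $\prod_{l\ge2}\Lambda_l(\omega_l^*\mid\omega_{l-1}^*)$ with respect to the null law. Here $\Lambda_l(\cdot\mid\omega)$ is a probability density with respect to $\mu_l$. We require $\Lambda_l\equiv1$ for the source's tables, and set $\Lambda_1\equiv1$.

For a target table $l\ge2$, let $\bar\mu_l$ have $\mu_l$-density $\int\Lambda_l(\cdot\mid\omega)\,\mu_{l-1}(d\omega)$. Let $\tau$ be the largest of the total variation distances $\mathrm{TV}(\bar\mu_l,\mu_l)$. Thus consecutive marks on the path may be strongly dependent, while each alone looks nearly null if $\tau$ is small.

**Lemma A.3.** Let $M_1,\dots,M_{m+1}$ be messages, with $M_l$ sent by the holder of table $l+1$. Suppose that their mutual information with the tables is at most $B'$ under every law of the tables. Then, under the planted law,
$$
\mathbb P(M_{m+1}=J_{m+1})\le\frac1K+2^{m+1}\Big(\sqrt{B'/K}+\tau\Big).
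$$

*Proof.* Let $U$ be uniform on $[K]$. We use two preliminary facts.

*Subadditivity.* For any law of a table $F_l$,
$$
\sum_j\mathrm{KL}\big(\mathrm{law}(F_l(j))\,\|\,U\otimes\mu_l\big)\le2\,\mathrm{KL}\big(\mathrm{law}(F_l)\,\|\,\text{null}\big).
\tag{10}
$$
This is a version with marks of an inequality in [4]. It follows from the permanent inequality of [9], which states that for a uniform permutation $f$ and nonnegative functions $\varphi_j$,
$$
\mathbb E\prod_j\varphi_j(f(j))\le\prod_j\|\varphi_j\|_{L^2(U)}.
$$
To deduce (10), assume that its right side is finite, and let $\gamma_j$ be the density of $F_l(j)$. Take $\varphi_j(i)=\int\sqrt{\gamma_j(i,\omega)}\,\mu_l(d\omega)$, which has $L^2(U)$ norm at most one. Then $\prod_j\sqrt{\gamma_j(F_l(j))}$ has null expectation at most one. The variational formula for relative entropy gives (10).

*Conditional independence.* Let $\mathbb P_l$ have density $\prod_{i\le l}\Lambda_i$ with respect to the null law. Under $\mathbb P_l$, the tables are independent given $F_1^*,\dots,F_{l-1}^*$. Indeed, the conditioning fixes one entry in each earlier table, and the remaining factor $\Lambda_l$ involves only table $l$. A message is a function of earlier messages and the sender's input, which includes its private randomness. So the two sites' inputs remain independent if we also condition on an initial segment of the transcript.

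*Induction.* Put $H_l=(M_1,\dots,M_l,F_1^*,\dots,F_{l-1}^*)$. Let $\nu_l=U\otimes\big(\Lambda_l(\cdot\mid\omega_{l-1}^*)\mu_l\big)$, which is the law of $F_l^*$ given the earlier path. Define
$$
e_l=\mathbb E_{\mathbb P_l}\mathrm{TV}\big(\mathbb P_l(F_l^*\in\cdot\mid H_l),\ \nu_l\big).
$$
We have $e_1=0$, because the sender of $M_1$ does not hold table 1.

Under $\mathbb P_l$, table $l+1$ has the null law and is independent of $F_1^*,\dots,F_{l-1}^*$. Its mutual information with $H_l$ is therefore at most $B'$. Given $H_l$, let $a$ be the density of $F_l^*$ with respect to $\nu_l$. Let $b_j$ be the density of $F_{l+1}(j)$ with respect to $U\otimes\mu_{l+1}$. These densities exist because the relevant mutual informations are finite. By (10), Pinsker's inequality and Jensen's inequality,
$$
\frac1K\sum_j\mathbb E_{\mathbb P_l}\int(1-b_j)_+\,d(U\otimes\mu_{l+1})\le\sqrt{B'/K}.
\tag{11}
$$

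Define an ideal law $\mathbb I_l$ for $(H_l,F_l^*,F_{l+1}^*)$ as follows. Draw $H_l$ from $\mathbb P_l$, then $F_l^*$ from $\nu_l$, and then $F_{l+1}^*$ from $\nu_{l+1}$.

Tables $l$ and $l+1$ belong to different sites, so under $\mathbb P_l$ they are independent given $H_l$. Moreover, $d\mathbb P_{l+1}/d\mathbb P_l=\Lambda_{l+1}(\omega_{l+1}^*\mid\omega_l^*)$ is a function of the triple. It follows that the law of the triple under $\mathbb P_{l+1}$ has density
$$
a(F_l^*)\,b_{J_l}(F_{l+1}^*)
$$
with respect to $\mathbb I_l$. Let $d_l$ be the total variation distance between these two laws. Since $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$,
$$
d_l\le e_l+\mathbb E_{\mathbb I_l}\big(1-b_{J_l}(F_{l+1}^*)\big)_+ .
$$

Under $\mathbb I_l$ and given $H_l$, the pointer $J_l$ is uniform and independent of $F_{l+1}^*$. If table $l+1$ is the source's, then $F_{l+1}^*$ has law $U\otimes\mu_{l+1}$. Otherwise table $l$ is the source's, so $\omega_l^*\sim\mu_l$ and $F_{l+1}^*$ has law $U\otimes\bar\mu_{l+1}$. The integrand lies in $[0,1]$, so (11) gives
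$$
d_l\le e_l+\sqrt{B'/K}+\tau .
$$

For $l\le m$, the sender of $M_{l+1}$ does not hold table $l+1$. Under $\mathbb P_{l+1}$, this message is thus independent of $F_{l+1}^*$ given $(H_l,F_l^*)$. The expected total variation distance between conditional laws is at most twice the distance between the joint laws. Hence $e_{l+1}\le2d_l$.

The two recursions give $d_{m+1}\le2^{m+1}(\sqrt{B'/K}+\tau)$. Under $\mathbb I_{m+1}$, the pointer $J_{m+1}$ is uniform and independent of $M_{m+1}$. Since $\mathbb P_{m+2}$ is the planted law, the lemma follows. ∎

### A.3 Proof of Theorem 4.3

We use actions $a=\pm1$, logged uniformly at random. Any further actions duplicate $+1$. Unused feature coordinates are filled with independent $N(0,1)$ variables. Put $\lambda=\mathbb E|N(0,1)|\in(2/3,1)$.

**Step 1: reduction to estimating a direction.** In every family below, the target's initial state has a known law and contains a standard Gaussian vector $z$. Moreover,
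$$
Q_1^*=\text{constant}+\alpha\,a\,z^\top u,
$$
where $\alpha$ is known and $u$ is an unknown unit vector.

An estimate of $\theta_1$ gives an estimate $\hat u$ with $\|\hat\theta_1-\theta_1\|_2\ge\alpha\|\hat u-u\|_2$. A policy gives the estimate $\hat u=\mathbb E^{\hat\pi}[A_1z]/\lambda$, which has norm at most one. The equality in (9) holds for every policy and has nonnegative terms, so
$$
\mathrm{Sub}(\hat\pi)\ge\alpha\lambda(1-\hat u^\top u)\ge\tfrac12\alpha\lambda\|\hat u-u\|_2^2 .
$$
It therefore suffices to find families in which every $\hat u$ has error at least $1/2$ with average probability at least $1/2$. We need $\alpha$ of order $\sqrt{s\ell/n_1}$, $\sqrt{s_*\ell/n_0}$ and $\Delta_m$ in turn.

**Step 2: the pooled rate.** Let $w=(z,az)$, with a fresh standard Gaussian $z$ at each stage, and let all rewards after stage 1 be zero. For $j\le s\le\sqrt p$, the Gilbert–Varshamov bound gives $p^{cj}$ unit vectors at mutual distance at least one, each with $j$ entries equal to $j^{-1/2}$.

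First take $j=s$, and give both sites the stage-1 reward $\alpha az^\top u+N(0,1)$. The pairwise KL divergences are at most $2n_1\alpha^2$. Fano's inequality gives the required bound with $\alpha^2=c's\ell/n_1$.

Next take $j=s_*$, and replace the source reward by pure noise. The divergences are at most $n_0\alpha^2$, so we may take $\alpha^2=c's_*\ell/n_0$. Here $\|\delta_1\|_0=s_*\le s_\delta$ and $\|\delta_1\|_1=\alpha\sqrt{s_*}\le h$. This proves the lower bound $c\varepsilon$, even with pooled data.

**Step 3: a chain of value functions.** Fewer messages cannot help, so it remains to treat $m=T-1+D$ with $0\le D\le T-1$. Put
$$
s'=s-2,\qquad q'=\lceil sp^{\eta/2}\rceil,\qquad q=s'q',\qquad
K=\Big\lfloor\frac{p/2-1}{q+1}\Big\rfloor,\qquad
\kappa^2=\frac{\eta s'\ell}{24n_0}.
$$
Then $K\gtrsim p^{1-\eta/2}/s^2\ge Bp^{\eta/2}$. Also $\kappa\asymp\rho$, $\kappa\le h$ and $\kappa^2\le1/24$.

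A state contains $x\in\mathbb R^K$ and $z=(z_1,\dots,z_K)$, where $z_i\in\mathbb R^q$ is called *pool $i$*. The features are $w=(\phi,a\phi)$ with $\phi=(1,x,z)$. Let $\mu$ be the law of the unit vector in $\mathbb R^q$ that has one entry $1/\sqrt{s'}$, placed uniformly and independently, in each of $s'$ blocks of length $q'$.

There are three types of stage: pool (P), coordinate (C) and mixed (X). Stage 1 has type P, and stages $2,\dots,D+1$ have type X. The remaining stages have types C, P, C, P, and so on.

- Each stage of type P or X has a uniform permutation $g_t$ and independent vectors $v_t(1),\dots,v_t(K)\sim\mu$. Let $u_t(j)$ be $v_t(j)$ placed in pool $g_t(j)$.
- Each stage of type C or X has a uniform permutation $f_t$.

All these choices are independent. Starting from $i_{T+1}=j_{T+1}=1$, define the path backward by
$$
i_t=g_t(j_{t+1}),\quad u_t=u_t(j_{t+1})\quad(\text{P, X});\qquad
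j_t=f_t(i_t)\quad(\text X);\qquad j_t=f_t(i_{t+1})\quad(\text C).
$$
We will arrange that
$$
Q_t^*=c_t+\alpha_t\cdot
\begin{cases}
a\,z^\top u_t,&\text{type P},\\
z^\top u_t+\kappa x_{j_t},&\text{type X},\\
x_{j_t},&\text{type C}.
\end{cases}
\tag{12}
$$
Set $c_T=0$ and $\alpha_T=\kappa$. For $t<T$, the constants are defined as follows.

- If stage $t$ has type P or X, then stage $t+1$ has type C or X. Let $c_t=c_{t+1}$, and let $\alpha_t$ be the coefficient of $x_{j_{t+1}}$ in $Q_{t+1}^*$.
- If stage $t$ has type C, then stage $t+1$ has type P. Let $c_t=c_{t+1}+\lambda\alpha_{t+1}$ and $\alpha_t=\lambda\alpha_{t+1}/2$.

Thus $\alpha_t\le\kappa$, $c_t\le2\kappa$, and
$$
\alpha_1\ge3^{-T}\kappa^{D+1}\gtrsim\Delta_m .
$$

**Step 4: the MDPs.** The state also carries a label in $\{0,1\}$, which never changes and is not a feature. Target trajectories start with label 0 and source trajectories with label 1. Unless specified below, the coordinates of $x$ and $z$ are fresh independent $N(0,1)$ variables at each stage.

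*Label 0.* The states and the target's rewards are as follows.

- *Type C.* The vector $x$ is uniform on $\{\pm1\}^K$. The reward is zero if $t<T$, and is $\alpha_Tx_{j_T}$ if $t=T$. If $t<T$, pool $i$ of the next state is multiplied by $\sigma_i=1+x_{f_t(i)}/2$. These scales are recorded in the next state but are not features. At stage 1 we set $\sigma_i=1$.
- *Type P.* The reward is $ay$, where $y\sim N(\alpha_tz^\top u_t,\ 1-\alpha_t^2\sigma_{i_t}^2)$.
- *Type X.* The vectors $x$ and $z$ are jointly Gaussian with identity covariance, except that $\mathrm{Cov}(z,x_{j_t})=-\kappa u_t$. The reward is $y\sim N\big(\alpha_t(z^\top u_t+\kappa x_{j_t}),\ 1-\alpha_t^2(1-\kappa^2)\big)$.

These choices satisfy the Bellman equation for (12). At types P and X, the expected next value is $c_t$, and the reward supplies the rest. At type C with $t<T$, the next value is $c_{t+1}+\alpha_{t+1}|z'^\top u_{t+1}|$, where primes denote the next state. Its conditional mean is
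$$
c_{t+1}+\lambda\alpha_{t+1}(1+x_{j_t}/2)=c_t+\alpha_tx_{j_t}.
$$

*Label 1.* The source reward is zero, except that at stage $T$ it equals the term of (12) involving $z$, if there is one. After a stage of type P, the next state has $x_j'=az^\top u_t(j)$ for every $j$. After a stage of type X, it has $x_j'=z^\top u_t(j)$. The vectors $u_t(j)$ are orthonormal, so $(x,z)$ is standard Gaussian at every stage under the logging policy.

By the definitions of $c_t$ and $\alpha_t$, the source reward plus the expected next value equals (12) with its $x$-term removed. Let $w^\top\delta_t$ be that $x$-term. It has at most one nonzero coefficient, of size at most $\kappa\le h$.

Complete the rewards by requiring $r_t^{(0)}-r_t^{(1)}=w^\top\delta_t$ on both labels. Backward induction shows that (12) is the target's optimal $Q$-function on all states. It has at most $s'+2=s$ nonzero coefficients. The feature covariances have eigenvalues in $[1-\kappa,5/4]$. The features and residuals are sub-Gaussian with absolute constants, because a policy can affect the states only through one common sign on $x'$. So every instance belongs to $\Omega$.

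**Step 5: the samples as tables.** List the permutations from $t=T$ down to $t=1$, placing $g_t$ before $f_t$ at a stage of type X. They alternate between $g$ and $f$, end with $g_1$, and number $T+D=m+1$. Append an independent dummy permutation $f_0$. Then the pointer $J_{m+1}$ of Section A.2 equals $i_1$.

Give the source the tables $(g_t(j),v_t(j))_{j\in[K]}$. These determine the law of its trajectories, so it can generate a sample of any size.

For the target, consider one trajectory at a stage $t$ of type P or X. To pool $i$ attach the pair $(\xi_i,\bar z_i)$, where $\bar z_i$ is the pool before scaling and

- $\xi_i$ is coordinate $f_t(i)$ of $x$ at stage $t$, for type X;
- $\xi_i$ is coordinate $f_{t-1}(i)$ of $x$ at stage $t-1$, for type P with $t>1$;
- $\xi_i=0$, for $t=1$.

The $n_0$ copies of this pair form mark $i$ of the table that follows $g_t$ in the list. If the first table is the target's, its marks are trivial.

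In both types, $y$ is $N(0,1)$. It is independent of all the $\xi_i$ and of the pools off the path. For type X this uses $\mathrm{Cov}(y,x_{j_t})=\alpha_t(-\kappa+\kappa)=0$. Write $v=v_t(j_{t+1})$ and $(\xi,\bar z)=(\xi_{i_t},\bar z_{i_t})$. Gaussian conditioning gives
$$
\bar z\mid y,\xi\ \sim\ N\big(\sqrt\gamma\,Y v,\ I-\gamma vv^\top\big),
\tag{13}
$$
where
$$
\begin{aligned}
&\text{type P:}&&\gamma=\alpha_t^2(1+\xi/2)^2,&&Y=y;\\
&\text{type X:}&&\gamma=\alpha_t^2(1-\kappa^2)^2+\kappa^2,&&\sqrt\gamma\,Y=\alpha_t(1-\kappa^2)y-\kappa\xi .
\end{aligned}
$$
In both cases $\gamma\le3\kappa^2$, and $Y$ is standard Gaussian given $\gamma$.

Condition on all the variables $y$ and on the shared seed. The tables then have the planted law of Section A.2, with $\Lambda_l$ given by $n_0$ independent copies of (13). The target can rebuild its whole sample from its tables, the fixed values of $y$ and private randomness.

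**Step 6: each planted mark looks null.** Let $L_v$ be the likelihood ratio of (13) against $N(0,I)$. With orthonormal Hermite polynomials $\mathsf h_j$, Mehler's formula reads
$$
L_v=\sum_{j\ge0}\gamma^{j/2}\,\mathsf h_j(Y)\,\mathsf h_j(\bar z^\top v).
$$
Since $0\le v^\top v'\le1$ and $\gamma\le1/2$, under the null law we obtain
$$
\mathbb E[L_vL_{v'}\mid\gamma]=\sum_{j\ge0}(\gamma\,v^\top v')^j\le\exp(6\kappa^2v^\top v').
$$
For independent $v,v'\sim\mu$, the variable $s'v^\top v'$ is $\mathrm{Bin}(s',1/q')$. Also $6n_0\kappa^2/s'=\eta\ell/4$. The $\chi^2$ divergence between the mixture and null laws of the $n_0$ triples $(y,\xi,\bar z)$ therefore satisfies
$$
1+\chi^2\le\mathbb E\exp(6n_0\kappa^2v^\top v')\le\big(1+p^{\eta/4}/q'\big)^{s'}\le\exp(p^{-\eta/4}).
$$
The variables $y$ have the same law under both. Averaging over them and summing over stages gives $\mathbb E\tau\le Tp^{-\eta/8}$.

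**Step 7: conclusion.** Pad the protocol with empty initial messages so that it has exactly $m$. The source sends message $m$ and holds table $m+1$, so the order of speakers is that of Lemma A.3.

Let $M_{m+1}$ be the index of a pool on which the target's estimate $\hat u$ has the largest norm. This extra message raises the information to at most $B'=B+\log K$. Lemma A.3 gives
$$
\mathbb P(M_{m+1}=i_1)\le\frac1K+2^{2T}\Big(\sqrt{\frac{B+\log K}{K}}+Tp^{-\eta/8}\Big),
$$
which tends to zero as $p\to\infty$.

Suppose that $M_{m+1}\ne i_1$, and let $b$ be the norm of $\hat u$ on pool $i_1$. Then
$$
\|\hat u-u_1\|_2^2\ge(1-b)^2+b^2\ge\tfrac12 .
$$
Step 1 with $\alpha=\alpha_1\gtrsim\Delta_m$ completes the proof. ∎

### A.4 Proof of Corollary 4.4

Here $\rho^2\asymp s^{-\beta}$ and $\varepsilon^2\asymp s^{-1-\beta}$. By Theorems 4.2 and 4.3, the pooled rate is attainable exactly when $\Delta_m\lesssim\varepsilon$. This fails for $m<T$ and holds for $m\ge2T-1$. For $T\le m\le2T-2$, it holds exactly when $\beta(m-T+1)\ge1$. ∎
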